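# On the Limits of Unsupervised Pretraining for Gaussian Mixtures without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ge, Tang, Fan and Jin prove that pretraining a mixture of $K$ Gaussians in $\mathbb R^d$ on $m$ unlabeled points, followed by training on $n$ labeled points, gives excess classification risk $\tilde{\mathcal O}(\sqrt{dK/m}+\sqrt{K/n})$. Their analysis requires an "informative" condition, which they verify for centers that are $100\sqrt{d\log K}$ apart. This paper studies how far that requirement can be weakened. We show that separation can be removed entirely, even though the informative condition then fails and their algorithm converges no faster than $m^{-1/(2K)}$.

For arbitrary centers and weights, a linear probe on pretrained features has excess risk $\tilde{\mathcal O}(\sqrt{K/n}+(dK/m)^{1/4}+(K^6/m)^{1/8})$. We prove that no learner improves on $\sqrt{K/n}+\min\{(dK/m)^{1/4},\sqrt{dK/n}\}$, which determines the minimax rate in high dimension. A second learner has excess risk $\tilde{\mathcal O}((dK/m)^{1/4}+(K/n)^{1/6})$. Hence, at any small fixed accuracy and for all $d$ and $K$, the number of labels needed falls from $\tilde\Theta(dK)$ to $\tilde\Theta(K)$ at $m=\tilde\Theta(dK)$. The main tool is a dimension-free stability inequality that holds without separation and replaces the informative condition.

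## 1 Introduction

A common explanation for the success of unsupervised pretraining is that unlabeled data reveal a latent representation, so that labels are needed only to fit a simple predictor on top of it. Ge et al. (2023) make this precise through their *informative condition*. It asks that, up to symmetries, the error in the joint law of the input $x$ and the latent variable $z$ be at most $\kappa$ times the error in the law of the unlabeled data.

Their classification example is an equal-weight mixture of $K$ standard Gaussians in $\mathbb R^d$, with a binary label attached to each component. For centers that are $100\sqrt{d\log K}$ apart and $m=\tilde\Omega(dK^3)$, they obtain excess risk $\tilde{\mathcal O}(\sqrt{dK/m}+\sqrt{K/n})$. They compare it with the supervised bound $\tilde{\mathcal O}(\sqrt{dK/n})$.

At this separation, however, unlabeled data are hardly needed. A Gaussian noise vector is shorter than $25\sqrt{d\log K}$ except with probability $K^{-\Omega(d)}$, so the labeled points can be clustered by their own pairwise distances. Pretraining has more to offer when the components overlap. But below separation of order $\sqrt{\log K}$, recovering the components takes superpolynomially many samples (Regev and Vijayaraghavan, 2017). This leads to the question of this paper:

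**How much can pretraining help when the unlabeled data cannot reveal the components?**

We show that it still removes the dimension from the number of labels, with polynomially many unlabeled points and no assumption on the centers or the weights. The table gives sample sizes for excess risk $\varepsilon$, up to logarithmic factors.

| Result | Separation | Unlabeled $m$ | Labeled $n$ |
|---|---|---|---|
| Ge et al. (2023), sufficient | $100\sqrt{d\log K}$ | $dK^3+dK/\varepsilon^2$ | $K/\varepsilon^2$ |
| Theorem 3.6(a), sufficient | none | $dK/\varepsilon^4+K^6/\varepsilon^8$ | $K/\varepsilon^2$ |
| Theorem 3.6(b), sufficient | none | $dK/\varepsilon^4$ | $K/\varepsilon^6$ |
| Theorem 3.2, necessary | none | $dK/\varepsilon^4$, unless $n\gtrsim dK/\varepsilon^2$ | $K/\varepsilon^2$ |

The lower bound comes from $K/2$ distant copies of a two-component problem. One might expect far worse examples, because two different $K$-component mixtures can share order $K$ moments. Our upper bounds show that in high dimension there are none. The cost of removing separation is then to replace $\sqrt{dK/m}$ by its square root. The lower bound also covers supervised learning, so the advantage we obtain holds over every supervised learner.

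### 1.1 Related work

**Theory of unsupervised pretraining.** Our model is that of Ge et al. (2023, Section 5) without their restrictions on the parameters. Deng et al. (2024) prove generalization bounds under a transferability condition on the representation. Tinati and Tu (2026) derive limit theorems for two-stage M-estimators as $m,n\to\infty$ in a fixed model. Our bounds are uniform over all mixtures, including those arbitrarily close to degenerate ones.

**Semi-supervised learning with mixtures.** Classical analyses first identify the components and then label them (Castelli and Cover, 1995; Ratsaby and Venkatesh, 1995; see also Dan et al., 2018). For two symmetric Gaussians, Lelarge and Miolane (2019) compute the asymptotic Bayes risk. Closest to our lower bound, Ţifrea et al. (2023) find the minimax rate for two symmetric Gaussians as a function of their distance. Maximizing their expression over the distance gives $\min\{(d/m)^{1/4},\sqrt{d/n}\}$, and Theorem 3.2 is a direct sum of such problems. The main new content of this paper lies in the upper bounds for general $K$.

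**Learning Gaussian mixtures.** Density estimation needs only $\tilde{\mathcal O}(dK/\varepsilon^2)$ samples and no separation (Ashtiani et al., 2020). Converting density error into parameter error depends on separation (Regev and Vijayaraghavan, 2017; Kwon and Caramanis, 2020; Nguyen et al., 2026).

Projection to $K$ dimensions goes back to Vempala and Wang (2004). For fixed $K$ and bounded centers, Doss et al. (2023) use it to estimate the mixing distribution at the optimal Wasserstein rate $(d/m)^{1/4}+m^{-1/(4K-2)}$. Our bounds allow growing $K$ and unbounded centers, and none of their exponents depends on $K$.

Diakonikolas and Kane (2020) construct small covers of the possible centers from polynomials whose squares have small mean under the mixing distribution. Theorem 3.5 uses a similar squaring step. Other borrowed tools are credited where they are used.

## 2 Problem Setup

**Notation.** We write $\varphi$ for the standard Gaussian density and $Z,Z'$ for independent standard Gaussian vectors. The Euclidean norm is $\|\cdot\|$ and the total variation distance is $d_{\rm TV}$. We set $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive absolute constants, and $\tilde{\mathcal O}$ hides factors polylogarithmic in $d,K,m,n$.

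A *model* $\theta=(W,\mathbf u)$ consists of a probability distribution $W$ on $[K]\times\{\pm1\}$ and centers $u_1,\dots,u_K\in\mathbb R^d$. It generates
$$(z,y)\sim W,\qquad x=u_z+Z .$$
Let $\mathbb P_\theta$ be the law of $(x,y)$ and $p_\theta$ the density of $x$. We call such a density a *$K$-mixture*. Define
$$q_\theta(x)=\sum_{i,y}y\,W(i,y)\,\varphi(x-u_i).$$
The Bayes classifier is $\operatorname{sgn}q_\theta$. The excess $0$–$1$ risk of $g:\mathbb R^d\to\{\pm1\}$ is
$$\mathrm{Error}_\theta(g)=\frac12\int\big(|q_\theta|-g\,q_\theta\big).\tag{1}$$
Wherever $q_\theta$ and an integrable function $q$ differ in sign, $|q_\theta|\le|q_\theta-q|$. Hence
$$\mathrm{Error}_\theta(\operatorname{sgn}q)\le\|q_\theta-q\|_1,\qquad\text{and also}\qquad \|q_\theta-q_{\theta'}\|_1\le2d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'}).\tag{2}$$

A learner receives $m$ samples from $p_\theta$ and $n$ samples from $\mathbb P_\theta$, all independent. The minimax risk is
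$$\mathfrak R=\inf_{\hat g}\sup_\theta\mathbb E\,\mathrm{Error}_\theta(\hat g).$$

**Density estimation.** Ashtiani et al. (2020, Section 1.3) show that mixtures of $K$ axis-aligned Gaussians in $\mathbb R^d$ can be learned to total variation error $\varepsilon$, with failure probability $\gamma$, from $dK\varepsilon^{-2}\operatorname{polylog}(dK/\varepsilon\gamma)$ samples. The parameters need not be bounded. Replacing their output by a $K$-mixture within $\varepsilon$ of it at most doubles the error.

So there is a procedure **Fit** that, from $m$ samples of $p_\theta$, returns a $K$-mixture $\hat p$ satisfying, with probability at least $1-1/m$,
$$d_{\rm TV}(p_\theta,\hat p)\le\delta_d(m):=\min\Big\{1,\sqrt{dK/m}\,\operatorname{polylog}(dKm)\Big\}.\tag{3}$$
Fitted components of weight zero are discarded. We use Fit only through (3). In the bounded, equal-weight model of Ge et al., their maximum likelihood estimator can take its place in Algorithm 1.

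**Learning algorithm.** The algorithm builds a class of classifiers from the unlabeled data and then runs empirical risk minimization (ERM) over it.

> **Algorithm 1: Pretraining + ERM**
>
> 1. Apply Fit to the first half of the unlabeled data to get $\hat p$. Let $\Pi$ be the orthogonal projection onto the span $V$ of its centers.
> 2. Build a class $\mathcal G$ in one of two ways.
>    - *Probe.* Project the second half onto $V$ and apply Fit to get a mixture $\hat p'$ on $V$. The features of $x$ are the posterior probabilities of the components of $\hat p'$ given $\Pi x$. Let $\mathcal G$ consist of the signs of all linear functions of these features.
>    - *Cover.* Let $\mathcal G$ consist of the Bayes classifiers of the models in Corollary 3.4(b), with $\delta=\delta_d(\lfloor m/2\rfloor)$ and $\epsilon=\min\{1,(K/n)^{1/6}\}$.
> 3. Return a member of $\mathcal G$ with the fewest errors on the labeled data.

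We also use a *plug-in rule*. It applies Fit to the $n_y$ labeled points of each class $y$, obtains $\hat p_y$, and returns $\operatorname{sgn}\sum_y y\,(n_y/n)\,\hat p_y$.

## 3 Main Results

We begin with two lower bounds, one for the algorithm of Ge et al. and one for all learners. We then describe what a density estimate reveals about the labeled distribution, and derive the downstream guarantees. Section 3.1 compares the upper and lower bounds.

**Failure of the informative condition.** After pretraining, the algorithm of Ge et al. chooses among $2^K$ classifiers, one for each labeling of the fitted components. Without separation this is slow, however many labels are available.

**Proposition 3.1.** *Let $d\ge2$, $m\geq 1$, and let $K\ge4$ be even. Suppose a learner computes a list of $M$ classifiers from the unlabeled data and outputs a member of the list. Then for some equal-weight model,*
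$$\mathbb E\,\mathrm{Error}_\theta(\hat g)\ge c\,M^{-2}\,m^{-1/(2K)} .$$

The example is a regular $K$-gon of radius $s\le1$ with an unknown rotation. Its informative constant satisfies $\kappa\ge c\sqrt{K!}\,s^{1-K}/K$. Thus no finite $\kappa$ works for all mixtures.

**Lower bound for all learners.** Define
$$\rho=\min\Big\{1,\ \sqrt{K/n}+\min\big\{(dK/m)^{1/4},\sqrt{dK/n}\big\}\Big\}.$$

**Theorem 3.2.** *For all $d,K\ge2$, $n\ge1$ and $m\ge0$, we have $\mathfrak R\ge c\rho$. This holds even for equal weights and labels that are a function of $z$.*

**Guarantees for unsupervised pretraining.** Fix a $K$-mixture $\hat p$ with centers $v_j$ and a number $\delta\in(0,1]$. Put
$$L=\log(eK/\delta),\qquad r=8\sqrt L .$$
The next theorem is our replacement for the informative condition. It compares two models that both fit the unlabeled data. If their centers agree *along the directions between fitted centers*, then their labeled laws are close. The centers themselves may be at distance of order $\sqrt L$.

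**Theorem 3.3 (Stability).** *Let $\theta=(W,\mathbf u)$, $\tilde\theta=(W,\tilde{\mathbf u})$ and $\alpha\ge0$. Suppose that*

*(i) $d_{\rm TV}(p_\theta,\hat p)\le4\delta$ and $d_{\rm TV}(p_{\tilde\theta},\hat p)\le4\delta$;*

*(ii) for each $i$, some fitted center $o_i$ is within distance $r/2$ of both $u_i$ and $\tilde u_i$;*

*(iii) $|\langle u_i-\tilde u_i,v_j-v_l\rangle|\le2\alpha\|v_j-v_l\|$ for all $i,j,l$.*

*Then*
$$d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\tilde\theta})^2\le C\big(L\delta+\sqrt L\,\alpha\big).$$

The bound does not involve $d$, and it involves $K$ only through a logarithm. Condition (ii) can be arranged at negligible cost, which gives two consequences.

**Corollary 3.4.** *Let $\Theta=\{\theta:d_{\rm TV}(p_\theta,\hat p)\le\delta\}$.*

*(a) Let $\Pi\theta$ be obtained by projecting the centers of $\theta$ onto $\operatorname{span}\{v_j\}$. Then $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\Pi\theta})\le C\sqrt{L\delta}$ for every $\theta\in\Theta$.*

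*(b) For each $\epsilon\in(0,1]$ there is a set of at most $\exp(CKL/\epsilon^4)$ models such that every $\theta\in\Theta$ satisfies $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le C\sqrt L(\sqrt\delta+\epsilon)$ for some $\theta'$ in the set.*

Part (b) says that at fixed accuracy, pretraining leaves only $\tilde{\mathcal O}(K)$ bits to be learned about a model with $dK$ parameters. To obtain the optimal dependence on $n$, we show that the fitted components nearly span $q_\theta$, even when they are not close to the true components.

**Theorem 3.5 (Linear span).** *If $d_{\rm TV}(p_\theta,\hat p)\le\delta$, then there are real numbers $\lambda_j$ with*
$$\Big\|q_\theta-\sum_j\lambda_j\varphi(\cdot-v_j)\Big\|_1\le2\sqrt K\,\delta^{1/4}.$$

**Guarantees for downstream task learning.**

**Theorem 3.6.** *For every model $\theta$ and all $m\ge2$, $n\ge1$, the expected excess risk is at most*

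*(a) $C\sqrt{K/n}+\tilde{\mathcal O}\big((dK/m)^{1/4}+(K^6/m)^{1/8}\big)$ for Algorithm 1 with Probe;*

*(b) $\tilde{\mathcal O}\big((dK/m)^{1/4}+(K/n)^{1/6}\big)$ for Algorithm 1 with Cover;*

*(c) $\tilde{\mathcal O}\big((dK/m)^{1/4}+K/\sqrt n\big)$ for the plug-in rule applied to $(\Pi x,y)$;*

*(d) $\tilde{\mathcal O}(\sqrt{dK/n})$ for the plug-in rule applied to $(x,y)$, which uses no unlabeled data.*

### 3.1 Minimax rates

Comparing Theorems 3.2 and 3.6 gives the following.

**Corollary 3.7.** *Let $d,K\ge2$.*

*(a) We have $\mathfrak R=\tilde\Theta(\rho)$ if $m\le d^2/K^4$, or if $m\ge K^2n^4$, or if $\min\{d,K\}=\mathcal O(1)$. In particular, this holds for every $m$ when $d\ge K^3n^2$.*

*(b) For $\varepsilon\le c$, excess risk $\varepsilon$ requires $n\ge cK/\varepsilon^2$. If $m\le c\,dK/\varepsilon^4$, it requires $n\ge c\,dK/\varepsilon^2$. It is attained with*
$$m=\tilde{\mathcal O}(dK/\varepsilon^4),\qquad n=\tilde{\mathcal O}\big(K\varepsilon^{-2}\min\{K,\varepsilon^{-4}\}\big).$$
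*If $d\ge K^5/\varepsilon^4$, then $n=\mathcal O(K/\varepsilon^2)$ suffices with the same order of $m$.*

For all $d$, $K$ and small $\varepsilon$, the critical amount of unlabeled data is therefore $dK/\varepsilon^4$. Below it, pretraining saves at most logarithmic factors in the worst case. A polylogarithmic factor above it, the factor $d$ disappears from the number of labels.

## 4 Conclusions

For Gaussian mixtures, the advantage of pretraining requires neither separation nor the informative condition. In high dimension, dropping these assumptions leaves the labeled term $\sqrt{K/n}$ unchanged and turns the unlabeled term into $(dK/m)^{1/4}$. Both terms are optimal up to logarithmic factors.

We have not determined the rate in every regime. When $d$ and $K$ both grow and $d^2/K^4<m<K^2n^4$, our bounds on $\mathfrak R$ may differ, by a factor of at most $\tilde{\mathcal O}(\sqrt{\min\{d,K\}})$. Whether $\mathfrak R=\tilde\Theta(\rho)$ always holds is open. Like those of Ge et al., our results concern sample size and make no claim about running time.

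## A Proofs for the Lower Bounds

Section A.1 proves Proposition 3.1 and Section A.2 proves Theorem 3.2. Both use the following observation.

For a measurable $g$ with $|g|\le1$, let $\zeta_g=\sqrt{\pi/2}\,\mathbb E[g(Z)Z]$. Since $\mathbb E|\langle a,Z\rangle|=\sqrt{2/\pi}\,\|a\|$ for every $a$, we have $\|\zeta_g\|\le1$. If $q(x)$ has the sign of $\langle a,x\rangle$ and $|q(x)|\ge\gamma|\langle a,x\rangle|\varphi(x)$, then
$$\int(|q|-gq)\ge\gamma\,\mathbb E\big[|\langle a,Z\rangle|-g(Z)\langle a,Z\rangle\big]=\gamma\sqrt{2/\pi}\,\big(\|a\|-\langle a,\zeta_g\rangle\big).\tag{4}$$

### A.1 Proofs for Proposition 3.1

Let $a_t=(\cos t,\sin t,0,\dots,0)$ and $\omega_i=(2i-1)\pi/K$. For $s\in(0,1]$, model $t$ has equal weights and centers
$$u_i(t)=s\,(\sin\omega_i\,a_t+\cos\omega_i\,a_{t+\pi/2}).$$
Component $i$ has label $\operatorname{sgn}\sin\omega_i$.

*The marginals are close.* The entries of $T_k(t)=\frac1K\sum_iu_i(t)^{\otimes k}$ are trigonometric polynomials in $t$ of degree at most $k$ and period $2\pi/K$. They are therefore constant for $k<K$. The centers average to zero, so Jensen's inequality gives $p_0\ge e^{-s^2/2}\varphi$. Expanding $\int\varphi(\cdot-u)\varphi(\cdot-u')/\varphi=e^{\langle u,u'\rangle}$ in a power series,
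$$\chi^2(p_t\|p_0)\le e^{s^2/2}\sum_{k\ge K}\frac{\|T_k(t)-T_k(0)\|^2}{k!}\le\frac{9s^{2K}}{K!}\le s^{2K}.\tag{5}$$
Take $s=(8m)^{-1/(2K)}$. Pinsker's inequality gives $d_{\rm TV}(p_t^{\otimes m},p_0^{\otimes m})\le1/4$.

*The Bayes classifier rotates.* The set of angles $\omega_i$ is invariant under $\omega\mapsto-\omega$ and $\omega\mapsto\pi-\omega$. Thus
$$q_t(x)=\frac{e^{-s^2/2}\varphi(x)}K\sum_i\sinh\big(s|\sin\omega_i|\langle a_t,x\rangle\big)\cosh\big(s\cos\omega_i\langle a_{t+\pi/2},x\rangle\big).$$
Also $\frac1K\sum_i|\sin\omega_i|\ge\frac1K\sum_i\sin^2\omega_i=\frac12$. By (1) and (4),
$$\mathrm{Error}_t(g)\ge cs\,(1-\langle a_t,\zeta_g\rangle).$$

For each $g$, the set of $t\in[0,2\pi)$ with $\langle a_t,\zeta_g\rangle>\cos(\pi/(2M))$ has length at most $\pi/M$. So for any list of $M$ classifiers, at least half of all $t$ make every member of the list have error at least $cs/M^2$. By averaging, there is a $t$ for which this event has probability at least $1/2$ when the list is computed from $p_0^{\otimes m}$. It then has probability at least $1/4$ under $p_t^{\otimes m}$. ∎

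For the claim about $\kappa$, take any $s\le1$ and compare $t=0$ with $t=\pi/K$. Each center of one model is at distance at least $2s/K$ from each center of the other. The laws of $(x,z)$ therefore differ by at least $cs/K$ under every relabeling. By (5), the laws of $x$ differ by at most $\frac32s^K/\sqrt{K!}$.

### A.2 Proofs for Theorem 3.2

We use Assouad's method. Write $x=(x_0,x')\in\mathbb R\times\mathbb R^{d-1}$. Fix $k\in\{1,d-1\}$, $s\in(0,1]$ and a large number $R$, and let $J=\lfloor K/2\rfloor$.

Draw $\tau_1,\dots,\tau_J$ independently and uniformly from $\{\pm1\}^k$. Set $a_j=s\tau_j/\sqrt k$, padded with zeros to lie in $\mathbb R^{d-1}$. Block $j$ consists of the centers $(jR,\pm a_j)$ with labels $\pm1$. If $K$ is odd, add a center at the origin with label $+1$. All weights are $1/K$.

*Information about one sign.* Flip one coordinate of $\tau_j$, changing $a=a_j$ to $a'$. Revealing the block of each sample can only increase the Kullback–Leibler divergence. A labeled sample therefore contributes at most $\frac2K\cdot\frac12\|a-a'\|^2=4s^2/(Kk)$.

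Within block $j$, the density of $x'$ is $f_a=e^{-s^2/2}\cosh\langle a,\cdot\rangle\,\varphi\ge e^{-1/2}\varphi$. Since $\langle a,a'\rangle=s^2(1-2/k)$,
$$\chi^2(f_a\|f_{a'})\le2\sqrt e\,\big(\cosh s^2-\cosh\langle a,a'\rangle\big)\le2\sqrt e\,\sinh(s^2)\,\frac{2s^2}k\le\frac{8s^4}k .$$
An unlabeled sample thus contributes at most $16s^4/(Kk)$. If $k=1$ it contributes nothing, because $f_a=f_{-a}$. Choose
$$s=\tfrac18\min\{1,\sqrt{Kk/n},(Kk/m)^{1/4}\},$$
omitting the last entry when $k=1$. The total divergence is then at most $1/8$.

By Pinsker's inequality and convexity, the laws of the data given $\tau_{jl}=1$ and given $\tau_{jl}=-1$ are within $1/4$ in total variation. This distance equals $\mathbb E|\mathbb E[\tau_{jl}\mid\text{data}]|$, which bounds the second moment of $\mathbb E[\tau_{jl}\mid\text{data}]$. Therefore
$$\mathbb E\big\|\mathbb E[a_j\mid\text{data}]\big\|\le s/2.\tag{6}$$

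*Excess risk.* Block $j$ contributes to $q_\theta$ the function
$$q_j(x)=\tfrac2K\,\varphi(x_0-jR)\,\varphi(x')\,e^{-s^2/2}\sinh\langle a_j,x'\rangle .$$
As $R\to\infty$, the norm $\|q_\theta\|_1$ tends to the sum of the norms of the contributions, uniformly in $\tau$. Hence, uniformly in $g$,
$$\mathrm{Error}_\theta(g)\ge\frac12\sum_{j\le J}\int(|q_j|-gq_j)-o(1).$$
Integrate out $x_0$ in each term and apply (4). This gives
$$\mathrm{Error}_\theta(\hat g)\ge\frac cK\sum_{j\le J}\big(s-\langle a_j,\zeta_j\rangle\big)-o(1),$$
where $\zeta_j$ depends only on $\hat g$ and $\|\zeta_j\|\le1$. By (6), $\mathbb E\langle a_j,\zeta_j\rangle\le s/2$. Letting $R\to\infty$ yields $\mathfrak R\ge cs$. The larger of the bounds for $k=1$ and $k=d-1$ is at least $c\rho$. ∎

## B Proofs for the Pretraining Guarantees

Section B.1 bounds the distance between two labeled mixtures by an expression in posterior means. Section B.2 estimates this expression and proves Theorem 3.3. Sections B.3 and B.4 prove Corollary 3.4 and Theorem 3.5.

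### B.1 A Comparison Inequality

Write $\mathcal I(A)=I(A;A+Z)$ for mutual information, and $\operatorname{mmse}(B\mid X)=\mathbb E\|B-\mathbb E[B\mid X]\|^2$.

We use two formulas from Payaró and Palomar (2009, equation (18) and Theorem 2 of the arXiv version). Let $X=GS+Z$, where $G$ is a deterministic matrix and $S$ is finitely supported and independent of $Z$. Put $H=G^\top G$ and $\Sigma=\operatorname{Cov}(S\mid X)$. As $G$ varies,
$$\mathrm dI(S;X)=\tfrac12\operatorname{Tr}(\mathbb E[\Sigma]\,\mathrm dH),\qquad\mathrm d\,\mathbb E[\Sigma]=-\mathbb E[\Sigma\,\mathrm dH\,\Sigma].\tag{7}$$
They express the known concavity of mutual information in $H$. We need its tangent-line form.

**Lemma B.1.** *Let $(A,B)$ be a finitely supported pair of random vectors in $\mathbb R^d$, independent of $Z$. Then*
$$\mathcal I(B)\le\mathcal I(A)+\tfrac12\operatorname{mmse}(B\mid A+Z)-\tfrac12\operatorname{mmse}(A\mid A+Z).$$

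*Proof.* Let $S=(A,B)$, $X_t=(\sqrt{1-t}\,A+Z,\ \sqrt t\,B+Z')$ and $f(t)=I(S;X_t)$. Here $H'=\operatorname{diag}(-I_d,I_d)$. For $0<t<1$, (7) gives
$$f'(t)=\tfrac12\operatorname{mmse}(B\mid X_t)-\tfrac12\operatorname{mmse}(A\mid X_t),\qquad f''(t)=-\tfrac12\mathbb E\|\Sigma^{1/2}H'\Sigma^{1/2}\|_{\rm F}^2\le0 .$$
Both $f$ and $f'$ extend continuously to $[0,1]$ by bounded convergence. Hence $f(1)\le f(0)+f'(0)$, which is the claim. ∎

For the models of Theorem 3.3, put $b_i=(u_i-\tilde u_i)/2$. With all expectations taken under $\theta$, define
$$\beta=\mathbb E[b_z\mid x,y],\qquad D=\mathbb E\langle\beta,u_z\rangle-\mathbb E\langle b_z,o_z\rangle-\tfrac12\mathbb E\|\beta\|^2.\tag{8}$$
Define $\tilde D$ in the same way with the two models exchanged. The exchange replaces $b_i$ by $-b_i$.

**Lemma B.2.** $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\tilde\theta})^2\le D+\tilde D$.

*Proof.* First condition on $y$. Let $\mu_i=(u_i+\tilde u_i)/2$, let $\sigma$ be an independent uniform sign, and put $B=\mu_z+\sigma b_z$. The Jensen–Shannon divergence between the laws of $u_z+Z$ and $\tilde u_z+Z$ is
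$$I(\sigma;B+Z)=\mathcal I(B)-\tfrac12\mathcal I(u_z)-\tfrac12\mathcal I(\tilde u_z).$$
Since $\sigma$ is independent of $(z,Z)$, Lemma B.1 applied to the pair $(\mu_z,B)$ gives
$$\mathcal I(B)\le\mathcal I(\mu_z)+\tfrac12\mathbb E\|b_z\|^2 .$$
Next apply it to the pair $(u_z,\mu_z)$. With $\bar u=\mathbb E[u_z\mid x]$ we have $\mathbb E[\mu_z\mid x]=\bar u-\beta$, so
$$\begin{aligned}\mathcal I(\mu_z)-\mathcal I(u_z)&\le\tfrac12\mathbb E\big[\|\mu_z\|^2-\|\bar u-\beta\|^2-\|u_z\|^2+\|\bar u\|^2\big]\\&=\mathbb E\langle\beta,u_z\rangle-\mathbb E\langle b_z,\mu_z\rangle-\tfrac12\mathbb E\|b_z\|^2-\tfrac12\mathbb E\|\beta\|^2 .\end{aligned}$$
Adding the two inequalities cancels $\mathbb E\|b_z\|^2$:
$$\mathcal I(B)-\mathcal I(u_z)\le\mathbb E\langle\beta,u_z\rangle-\mathbb E\langle b_z,\mu_z\rangle-\tfrac12\mathbb E\|\beta\|^2 .$$

Add the same inequality with the models exchanged. The terms $\mathbb E\langle b_z,\mu_z\rangle$ cancel, just as the terms $\mathbb E\langle b_z,o_z\rangle$ cancel in $D+\tilde D$. Now average over $y$, whose law is the same in both models. The Jensen–Shannon divergence between $\mathbb P_\theta$ and $\mathbb P_{\tilde\theta}$ is at most $(D+\tilde D)/2$. By Pinsker's inequality it is at least $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\tilde\theta})^2/2$. ∎

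### B.2 Proofs for Theorem 3.3

By Lemma B.2 and symmetry, it suffices to show $D\le C(\alpha r+r^2\delta)$. By (ii) and (iii), every $h\in\operatorname{conv}\{b_i\}$ satisfies
$$\|h\|\le r/2,\qquad|\langle h,v_j-v_l\rangle|\le\alpha\|v_j-v_l\| .\tag{9}$$
In particular, this holds for every value of $\beta$.

*Step 1: split the observation.* As in stochastic localization (Eldan, 2013), we condition on a slightly noisier copy of $x$. Let $\eta=1/(4r^2)$ and set
$$x_1=\sqrt{1-\eta}\,x+\sqrt\eta\,Z',\qquad x_2=\sqrt\eta\,x-\sqrt{1-\eta}\,Z' .$$
Given $(z,y)$, these vectors are independent with laws $\mathcal N(\sqrt{1-\eta}\,u_z,I)$ and $\mathcal N(\sqrt\eta\,u_z,I)$. Also $\beta=\mathbb E[b_z\mid x_1,x_2,y]$. If the same splitting is applied to $\hat p$, the two laws of $(x_1,x_2)$ are within $4\delta$ in total variation, by (i).

*Step 2: localize.* Let $o=o(x_1)$ be the fitted center nearest to $x_1/\sqrt{1-\eta}$. Given $z=i$, this point has the law of $u_i+\varsigma Z$ with $\varsigma^2=1/(1-\eta)\le2$.

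Suppose $t=\|v_j-u_i\|>r$. The event $o=v_j$ forces
$$2\varsigma\langle Z,v_j-o_i\rangle\ge t^2-r^2/4,$$
while $\|v_j-o_i\|\le t+r/2$. Its probability is therefore at most $e^{-(t-r/2)^2/16}\le e^{-t^2/64}$. The function $te^{-t^2/64}$ decreases for $t\ge r$, and $Ke^{-r^2/64}\le\delta$. Summing over $j$,
$$\mathbb P(\|u_z-o\|>r)\le\delta,\qquad\mathbb E\big[\|u_z-o\|\,\mathbb 1\{\|u_z-o\|>r\}\big]\le r\delta.\tag{10}$$
The same argument applies under $\hat p$, with the sampled fitted center in place of both $u_i$ and $o_i$.

Let $N=\{i:\|u_i-o\|\le r\}$ and $\xi_i=(u_i-o)\mathbb 1\{i\in N\}$. Both depend only on $x_1$. Since $\mathbb E\langle\beta,o\rangle=\mathbb E\langle b_z,o\rangle$, (9) and (10) give
$$\begin{aligned}D&=\mathbb E\langle b_z,o-o_z\rangle+\mathbb E\langle\beta,u_z-o\rangle-\tfrac12\mathbb E\|\beta\|^2\\&\le3\alpha r+\tfrac12r^2\delta+\mathbb E\langle\beta,\xi_z\rangle-\tfrac12\mathbb E\|\beta\|^2 .\end{aligned}\tag{11}$$

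*Step 3: bound the posterior spread along $h$.* Let $\pi$ and $\hat\pi$ be the posterior laws of the component given $x_1$, under $p_\theta$ and $\hat p$ respectively. Let $\Delta(x_1)$ be the total variation distance between the two conditional laws of $x_2$. Put
$$\Gamma(x_1)=\Delta(x_1)+\hat\pi\{j:\|v_j-o\|>r\}.$$
The mean distance between conditional laws is at most twice the distance between the joint laws, so $\mathbb E\Delta\le8\delta$. The second summand has mean at most $\delta$ under $\hat p$ by Step 2, hence at most $5\delta$ under $p_\theta$. Thus $\mathbb E\Gamma\le13\delta$.

Fix $x_1$ and a nonzero $h\in\operatorname{conv}\{b_i\}$, and let $\omega=h/\|h\|$. For a component with center $u$, the test function $\cos\langle\omega,x_2-\sqrt\eta\,o\rangle$ has mean $e^{-1/2}\cos(\sqrt\eta\langle\omega,u-o\rangle)$. Therefore
$$\begin{aligned}\sum_i\pi_i\big[1-\cos(\sqrt\eta\langle\omega,u_i-o\rangle)\big]&\le\sum_j\hat\pi_j\big[1-\cos(\sqrt\eta\langle\omega,v_j-o\rangle)\big]+2\sqrt e\,\Delta\\&\le\frac{\eta\alpha^2r^2}{2\|h\|^2}+4\Gamma .\end{aligned}$$
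The last step uses (9) and $1-\cos t\le\min\{t^2/2,2\}$.

For $i\in N$, the argument $t$ of the cosine on the left satisfies $|t|\le1/2$, and there $1-\cos t\ge t^2/3$. So for every $x_1$ and simultaneously for all $h\in\operatorname{conv}\{b_i\}$,
$$\sum_i\pi_i\langle h,\xi_i\rangle^2\le\tfrac32\alpha^2r^2+48r^2\,\Gamma\,\|h\|^2.\tag{12}$$

*Step 4: decouple $\beta$ from $z$.* Keep $x_1$ fixed and ignore components of weight zero. Given $z=i$, the pair $(x_2,y)$ has density $Q_i=W(y\mid i)\,\varphi_i(x_2)$, where $\varphi_i=\varphi(\cdot-\sqrt\eta\,u_i)$. Let $Q=\sum_i\pi_iQ_i$. By Cauchy–Schwarz, with integrals over $(x_2,y)$,
$$\mathbb E[\langle\beta,\xi_z\rangle\mid x_1]\le\Big(\int\sum_{i\in N}\pi_i\frac{Q_i^2}Q\Big)^{1/2}\Big(\int Q\sum_i\pi_i\langle\beta,\xi_i\rangle^2\Big)^{1/2}.\tag{13}$$

To bound the first integral, fix $y$. Put $a_i=\pi_iW(y\mid i)$ and $a=\sum_{i\in N}a_i$. If $a=0$, this $y$ contributes nothing. Otherwise $\pi_iQ_i^2\le a_i\varphi_i^2$, and Jensen's inequality gives $1/Q\le a^{-2}\sum_{l\in N}a_l/\varphi_l$. For $i,l\in N$,
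$$\int\varphi_i^2/\varphi_l=e^{\eta\|u_i-u_l\|^2}\le e .$$
Each of the two labels thus contributes at most $e$, and the first integral is at most $6$.

For the second integral, apply (12) with $h=\beta$. Writing $B^2=\mathbb E[\|\beta\|^2\mid x_1]$, we obtain from (13)
$$\mathbb E[\langle\beta,\xi_z\rangle\mid x_1]\le3\alpha r+rB\sqrt{288\,\Gamma}\le3\alpha r+144r^2\Gamma+\tfrac12B^2 .$$
Take expectations and substitute into (11). The terms $\frac12\mathbb E\|\beta\|^2$ cancel, leaving $D\le6\alpha r+Cr^2\delta$. ∎

### B.3 Proofs for Corollary 3.4

*Removing far centers.* Let $\theta\in\Theta$, and let $F$ be the set of $i$ with $\min_j\|u_i-v_j\|>r/2$. Let $E$ be the set of points that are closer to some $u_i$, $i\in F$, than to every $v_j$.

A union bound over half-spaces shows that $E^c$ has probability at most $Ke^{-r^2/32}\le\delta/7$ under $\mathcal N(u_i,I)$ for each $i\in F$. Likewise, $E$ has probability at most $\delta/7$ under each $\mathcal N(v_j,I)$. Hence
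$$\tfrac67\,\mathbb P(z\in F)\le\delta+\delta/7,$$
and so $\mathbb P(z\in F)\le2\delta$.

Let $\theta^\circ$ be obtained by moving the centers in $F$ to $v_1$. Then $d_{\rm TV}(\mathbb P_\theta,\mathbb P_{\theta^\circ})\le2\delta$ and $d_{\rm TV}(p_{\theta^\circ},\hat p)\le3\delta$. Every center $u_i^\circ$ is within $r/2$ of a fitted center $o_i$.

*Proof of (a).* The random map $x\mapsto\Pi x+(I-\Pi)Z'$ sends each model to its projection and fixes $\hat p$. By data processing,
$$d_{\rm TV}(p_{\Pi\theta^\circ},\hat p)\le3\delta,\qquad d_{\rm TV}(\mathbb P_{\Pi\theta},\mathbb P_{\Pi\theta^\circ})\le2\delta .$$
Projection does not increase the distance to $o_i$, and $u_i^\circ-\Pi u_i^\circ$ is orthogonal to every $v_j$. So Theorem 3.3 applies to $\theta^\circ$ and $\Pi\theta^\circ$ with $\alpha=0$. The triangle inequality finishes the proof. ∎

*Proof of (b).* We give each $\theta\in\Theta$ a short code, following the perceptron covering argument of Zhang (2002).

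First pass to $\theta^\circ$. Then round $W$ to a fixed $\delta$-net of the probability simplex, of size at most $(3/\delta)^{2K}$. The resulting *rounded model* is within $3\delta$ of $\theta$ in total variation, and its marginal is within $4\delta$ of $\hat p$.

Let $\alpha=\sqrt L\,\epsilon^2$. Let $\Omega$ be the set of unit vectors $(v_j-v_l)/\|v_j-v_l\|$ with $v_j\ne v_l$. It is symmetric and has fewer than $K^2$ elements.

For each $i$, start from $h_i=u_i^\circ-o_i$. While some $\omega\in\Omega$ has $\langle h_i,\omega\rangle>\alpha$, record $\omega$ and replace $h_i$ by $h_i-\alpha\omega$. Each step lowers $\|h_i\|^2$ by at least $\alpha^2$. So there are at most $(r/2)^2/\alpha^2=16/\epsilon^4$ steps, and at the end $|\langle h_i,\omega\rangle|\le\alpha$ for all $\omega\in\Omega$.

The code consists of the rounded $W$, the centers $o_i$ and the recorded sequences. The number of codes is at most
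$$(3/\delta)^{2K}\big(K\cdot K^{32/\epsilon^4}\big)^K\le\exp(CKL/\epsilon^4).$$
If two rounded models have the same code, then $u_i^\circ-\tilde u_i^\circ=h_i-\tilde h_i$, so they satisfy (i)–(iii). By Theorem 3.3, their labeled laws are within $C\sqrt L(\sqrt\delta+\epsilon)$. Choose one rounded model for each code that occurs. ∎

### B.4 Proofs for Theorem 3.5

We need a pointwise bound for exponential sums. One-dimensional inequalities of this kind are due to Borwein and Erdélyi (2000). The standard translation argument behind them works in any dimension.

**Lemma B.3.** *If $h$ is a linear combination of $N$ functions $x\mapsto e^{\langle a_k,x\rangle}$, then $|h(0)|\le N\,\mathbb E|h(Z)|$.*

*Proof.* We may assume that the $a_k$ are distinct. Let $X,X'$ be independent with law $\mathcal N(0,I/2)$. Give the span of the exponentials the norm $\|f\|=\mathbb E|f(X)|$.

By Auerbach's lemma, this space has a basis $f_1,\dots,f_N$ of unit vectors whose coordinate functionals have norm one. Put $\ell=\sum_k|f_k|$. Then $\mathbb E\ell(X)=N$, and $|f(x)|\le\ell(x)\|f\|$ for every $f$ in the span.

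The span is translation invariant, so we may take $f=h(\cdot-x)$. This gives $|h(0)|\le\ell(x)\,\mathbb E|h(X'-x)|$ for all $x$. Take square roots, average over $x=X$ and use Cauchy–Schwarz. The result is $|h(0)|\le N\,\mathbb E|h(X'-X)|$, and $X'-X$ is standard Gaussian. ∎

*Proof of Theorem 3.5.* By Hahn–Banach duality, the distance from $q_\theta$ to the span equals $\sup\int fq_\theta$. The supremum is over all $f$ with $|f|\le1$ for which $g(u):=\mathbb Ef(u+Z)$ vanishes at every $v_j$. Fix such an $f$.

Write $p_\theta-\hat p=\sum_{k\le N}\gamma_k\varphi(\cdot-a_k)$, where $N\le2K$, the $a_k$ list the true and fitted centers, and $\sum_k|\gamma_k|\le2$. By Cauchy–Schwarz and $g(v_j)=0$,
$$\Big(\int fq_\theta\Big)^2=\big(\mathbb E[y\,g(u_z)]\big)^2\le\mathbb E\,g(u_z)^2=\sum_k\gamma_k\,g(a_k)^2.\tag{14}$$

In $L^2(\mathbb R^{2d})$, let $\psi_a(x,x')=\sqrt{\varphi(x-a)\varphi(x'-a)}$. Then $\langle\psi_a,\psi_{a'}\rangle=e^{-\|a-a'\|^2/4}$. Let $M$ be multiplication by $f(x)f(x')$. It has operator norm at most one, and $g(a)^2=\langle\psi_a,M\psi_a\rangle$.

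The operator $A=\sum_k\gamma_k\,\psi_{a_k}\otimes\psi_{a_k}$ has rank at most $N$. Hence
$$\sum_k\gamma_k\,g(a_k)^2=\operatorname{Tr}(MA)\le\sqrt N\,\|A\|_{\rm HS},\qquad\|A\|_{\rm HS}^2=\sum_{k,l}\gamma_k\gamma_l\,e^{-\|a_k-a_l\|^2/2}.\tag{15}$$

For each $l$, consider
$$h_l(x)=\frac{(p_\theta-\hat p)(a_l+x)}{\varphi(x)}=\sum_k\gamma_k\,e^{\langle a_k-a_l,x\rangle-\|a_k-a_l\|^2/2}.$$
We have $\mathbb E|h_l(Z)|=\|p_\theta-\hat p\|_1\le2\delta$, so Lemma B.3 gives $|h_l(0)|\le2N\delta$. Therefore $\|A\|_{\rm HS}^2=\sum_l\gamma_lh_l(0)\le4N\delta$. By (14) and (15),
$$\Big(\int fq_\theta\Big)^2\le2N\sqrt\delta\le4K\sqrt\delta .\qquad∎$$

## C Proofs for the Downstream Guarantees

### C.1 Proofs for Theorem 3.6

Condition on the unlabeled data, and assume that (3) holds for the calls to Fit in Algorithm 1. The complementary event adds $\mathcal O(1/m)$ to the risk. Put $\delta=\delta_d(\lfloor m/2\rfloor)$, so that $\sqrt{L\delta}=\tilde{\mathcal O}((dK/m)^{1/4})$.

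We use the standard guarantee for ERM over a class of VC dimension $\mathsf v$ that is independent of the labeled data:
$$\mathbb E\,\mathrm{Error}_\theta(\hat g)\le\inf_{g\in\mathcal G}\mathrm{Error}_\theta(g)+C\sqrt{\mathsf v/n}.\tag{16}$$

The pair $(\Pi x,y)$ follows a $K$-component model on $V$, and $\dim V\le K$. Let $q^V$ be its signed density. The function $q_{\Pi\theta}$ is the product of $q^V$ and the standard Gaussian density on $V^\perp$. By (2) and Corollary 3.4(a), every integrable $q$ on $V$ satisfies
$$\mathrm{Error}_\theta(\operatorname{sgn}q\circ\Pi)\le C\sqrt{L\delta}+\|q^V-q\|_{L^1(V)}.\tag{17}$$

*(a)* The second half of the unlabeled data is independent of $V$. So $\hat p'$ has error $\delta'=\tilde{\mathcal O}(K/\sqrt m)$. Apply Theorem 3.5 on $V$. Some linear combination $q$ of the components of $\hat p'$ satisfies
$$\|q^V-q\|_1\le2\sqrt K\,\delta'^{1/4}=\tilde{\mathcal O}\big((K^6/m)^{1/8}\big).$$
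Dividing $q$ by $\hat p'>0$ shows that $\operatorname{sgn}q\circ\Pi\in\mathcal G$. This class has VC dimension at most $K$. Now combine (16) and (17).

*(b)* We may assume $n\ge K$. By Corollary 3.4(b) and (2), the class $\mathcal G$ contains a classifier with error at most $C\sqrt L(\sqrt\delta+\epsilon)$. Its VC dimension is at most $\log_2|\mathcal G|\le CKL/\epsilon^4$. With $\epsilon=(K/n)^{1/6}$, (16) gives the bound $C\sqrt L\big(\sqrt\delta+(K/n)^{1/6}\big)$.

*(c), (d)* Each class-conditional density is a $K$-mixture. By (3), the plug-in estimate $\hat q$ in dimension $d'$ satisfies
$$\mathbb E\|\hat q-q\|_1\le\sum_y\mathbb E\Big|\frac{n_y}n-\mathbb P(y)\Big|+\sum_y\mathbb E\,\frac{\tilde{\mathcal O}(\sqrt{d'Kn_y})}n=\tilde{\mathcal O}\big(\sqrt{d'K/n}\big).$$
For (c), take $d'=\dim V\le K$ and use (17). For (d), take $d'=d$ and use (2). ∎

### C.2 Proofs for Corollary 3.7

The term $(K^6/m)^{1/8}$ is at most $(dK/m)^{1/4}$ when $m\le d^2/K^4$. It is at most $\sqrt{K/n}$ when $m\ge K^2n^4$. In both cases the better of Theorem 3.6(a) and (d), together with $\mathfrak R\le1$, matches Theorem 3.2. These two ranges cover all $m$ when $d\ge K^3n^2$. For bounded $d$ or bounded $K$, use Theorem 3.6(c) and (d). This proves (a).

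Part (b) follows by solving the bounds of Theorems 3.2 and 3.6 for $m$ and $n$, and noting that $K^6/\varepsilon^8\le dK/\varepsilon^4$ when $d\ge K^5/\varepsilon^4$. ∎
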